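# The Sample Complexity of Set Prediction with Morphological Sizes: from Cubes to Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction sets $A\subseteq\mathbb R^d$ whose size is the dilated volume $\mathrm{vol}(A+K)/\mathrm{vol}(K)$, for a symmetric convex structuring element $K$. The Choquet loss of Bach (2025) achieves optimal trade-offs between this size and coverage at the population level. We study what any method can achieve from finitely many observations. Assume that a set of size $m$ has miscoverage $\alpha/2$, and ask for expected size $2m$ with miscoverage $\alpha$. For fixed $\alpha\leqslant 1/2$ and $m$ between a universal constant and $e^d$, we show that $d^{\Theta(\log m)}$ observations are necessary and sufficient when $K$ is a cube, and $(\log m)^{\Theta(d)}$ when $K$ is a Euclidean ball. Every symmetric convex body lies between these two cases, up to constant factors in the exponents. In particular, no choice of loss function and structuring element has a sample complexity polynomial in $d$ and $m$. The upper bounds are attained by enlarging level sets of the empirical minimizer of the Choquet loss.

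## 1 Introduction

A prediction set should contain the unknown output with high probability while remaining small. Bach [1] proposed to measure size by a non-decreasing submodular function $V$, and constructed a convex loss whose population minimizer gives all optimal trade-offs between size and conditional coverage. For regression in $\mathbb R^d$, the main non-additive example of [1] comes from mathematical morphology. With a uniform reference measure, and after normalization, it is

$$V(A)=\frac{\mathrm{vol}(A+K)}{\mathrm{vol}(K)},\tag{1}$$

where the structuring element $K$ is typically a Euclidean ball. Throughout this paper, $K$ is a *symmetric convex body*: it is compact and convex, has non-empty interior, and satisfies $K=-K$. A point has size $1$, and $m$ distant points have size $m$.

**From consistency to finite samples.** One motivation given in [1] is that finding a good set should be easier than estimating a density. The size in Eq. (1) is a natural test case. Since it charges for every isolated point, we can hope to compete with *all* sets, for *all* distributions, using a number of observations that depends only on $d$ and on the optimal size $m$. If $V$ were the cardinality, of order $m$ observations would suffice at fixed accuracy. We ask how far Eq. (1) is from this behavior, and how much can be gained by changing the loss or the shape of $K$.

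**The role of the shape.** For $m=2$, returning a set of expected size $4$ takes exponentially many observations in $d$ with a ball, and polynomially many with a cube. The cube is nevertheless not polynomial in $d$ and $m$ jointly. Our main result is that no other shape improves on it, beyond a constant in the exponent.

The proofs rely on three ideas:

1. Learning is hard when some set has a much larger size than all of its subsets with few points. It is easy when sets can be reconstructed from few points with little increase in size.
2. Partition a union of unit cubes centered on a grid according to the first cube that contains each point. The Loomis–Whitney inequality bounds the entropy of this partition, with no explicit dependence on the dimension.
3. For any $K$, there is an ellipsoid $B$ such that the normals to $K+B$ cannot be approximated by few directions. We prove this by sending the normals through a Gaussian channel and applying the divergence theorem.

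### 1.1 Contributions

- We state in Section 2 the smallest and the largest sample complexity over all symmetric convex bodies, up to constants in the exponents, for $m$ between a universal constant and $e^d$.
- We construct in Section 3 estimators that attain the upper bounds. They also give conditional coverage at an input $x$ when enough observations have conditional distributions close to the one at $x$ in total variation.
- We prove in Section 4 the lower bounds for the ball. With polynomially many observations, the returned set can be forced to have size $\exp(\Omega(\sqrt{d/\log d}))$, even though the support has size at most $2$.
- We prove in Section 5 the lower bound for all symmetric convex bodies.

Our results concern the number of observations. We make no claim on running times, and constants are not optimized.

### 1.2 Related work

**Minimum-volume sets.** Classical guarantees compare with a class of sets of bounded complexity [2, 3], or assume a regular density [4]. Gao et al. [5] compete in polynomial time with Euclidean balls, within a volume factor $\exp(d^{1/2+o(1)})$, and extend this to unions of a constant number of balls. These classes have small VC dimension, so the difficulty there is computational. Our benchmark is unrestricted and our lower bounds are statistical. We are not aware of earlier sample complexity bounds for Eq. (1); none are given in [1].

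**Solyanik estimates.** These bound the volume of the union of all cubes or balls that a given set covers up to a fraction $\eta$; see [6], and [7] for recent sharp results on balls. They allow all scales and focus on a fixed dimension. The bound of [6, Theorem 2] gives a constant factor for cubes when $\eta=d^{-\Theta(d)}$. For the unit cubes on a grid that we need, Section 3.3 shows that $\eta=d^{-\Theta(\log m)}$ is enough. Our greedy selection is the one used in [6], which goes back to Córdoba and Fefferman. Considering the first covering set is an idea from the compression of decision lists [8].

**Convex geometry.** Lemma 10 below is in the spirit of volume bounds for polytopes with few vertices [9], with volume replaced by Eq. (1). Section 5.4 is inspired by Firey's local bounds on area measures [10]. The links between covariograms and projections in Section 5.1 are classical [11]. We refer to [12] for the Brunn–Minkowski theory.

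## 2 Main results

We first consider a single input, that is, independent observations $Y_1,\dots,Y_n$ from a distribution $P$ on $\mathbb R^d$. Lower bounds in this setting apply to supervised learning by taking $X$ independent of $Y$. We return to inputs in Section 3.1.

An *estimator* maps the observations and an independent random seed to a Borel set $\hat A$, in a measurable way. Its coverage is $\mathbb E[P(\hat A)]$ and its size is $\mathbb E[V(\hat A)]$.

As in [1], the benchmark may be randomized. For $\alpha\in(0,1/2]$, consider all $P$ for which some random set $A$, taking finitely many values, satisfies
$$\mathbb E[V(A)]\leqslant m\quad\text{and}\quad\mathbb E[P(A)]\geqslant1-\alpha/2.$$
Let $n_\alpha(K,m)$ be the smallest $n$ for which one estimator has coverage at least $1-\alpha$ and size at most $2m$ for all such $P$. The estimator may depend on $K$, $m$ and $\alpha$.

**Proposition 1.** *There are universal constants $c>0$ and $m_0$, and a constant $C_\alpha$ depending only on $\alpha\in(0,1/2]$, such that for $m_0\leqslant m\leqslant e^d$ and every symmetric convex body $K\subset\mathbb R^d$,*
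$$d^{\,c\log m}\ \leqslant\ n_\alpha(K,m)\ \leqslant\ (\log m)^{C_\alpha d}.$$
*In the same range,*
$$n_\alpha(\mathrm{cube},m)\leqslant d^{\,C_\alpha\log m}\qquad\text{and}\qquad n_\alpha(\mathrm{ball},m)\geqslant(\log m)^{cd}.$$

The lower bounds only need a weak requirement. We call $P$ *$m$-small* if it is supported on a finite set $F$ with $V(F)\leqslant m$. We call an estimator *$m$-valid* if its coverage is at least $1/2$ for every $m$-small $P$. With too few observations, such estimators lose much more than a factor of $2$.

**Proposition 2.** *Consider an $m$-valid estimator that uses $n\geqslant1$ observations.*

*(a) For every $R\geqslant1$, there are constants $c_R>0$ and $d_R$ with the following property. If $d\geqslant d_R$, $e^{20}\leqslant m\leqslant\exp(d^{1/8})$ and $n\leqslant d^{\,c_R\log m}$, then for any symmetric convex body $K$, the size is at least $m^R$ for some $m$-small $P$.*

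*(b) If $K$ is a Euclidean ball and $1<m\leqslant e^{\sqrt d}$, then for some $m$-small $P$, the size is at least*
$$\tfrac15\, m^{\sqrt{d/(13\log(4n+1))}}.$$

**Notation and standard facts.** For a subspace $E$, $B_E$ is its Euclidean unit ball and $K|E$ is the orthogonal projection of $K$ onto $E$. We write $\omega_i$ for the volume of the unit ball of $\mathbb R^i$, $h_Q$ for the support function of $Q$, and $\gamma$ for a standard Gaussian vector. If $Q$ is the convex hull of $s$ points of the unit ball, then $\mathbb E[h_Q(\gamma)]\leqslant\sqrt{2\log s}$.

For non-empty compact convex sets $A$ and $A'$, the function $t\mapsto V(A+tA')$ on $\mathbb R_+$ is a polynomial with non-negative coefficients. Its logarithm is concave by the Brunn–Minkowski inequality. We also use the following classical dilation inequality (see, e.g., [7] for balls).

**Lemma 1.** *For $F$ finite and $\delta\geqslant0$, we have $V(F+\delta K)\leqslant(1+\delta)^dV(F)$.*

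**Proof.** Assign each point of $F+(1+\delta)K$ to its nearest point of $F$ in the norm of $K$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped around its center. Shrinking each cell by the factor $1+\delta$ around its center thus gives disjoint subsets of $F+K$. ∎

## 3 Upper bounds by enlarging level sets

Level sets fitted on a sample do not generalize by themselves, even after morphological closure. For example, if $K$ is a square and $P$ is uniform on an anti-diagonal segment, the closure of the sample has probability zero. We therefore enlarge these sets.

### 3.1 From compression to coverage

Let $M\geqslant1$ and $\varepsilon\in(0,1]$. An *$(M,\varepsilon)$-scheme of length $s$* is a map $\Gamma$ from finite sets to compact sets with the following property. Every finite $F$ with $V(F)\leqslant M$ has a subset $F_0$ such that
$$|F_0|\leqslant s,\qquad F\subseteq\Gamma(F_0),\qquad V(\Gamma(F_0))\leqslant(1+\varepsilon)V(F).$$
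The next lemma is a sample compression argument [13].

**Lemma 2.** *Let $\tau,\beta\in(0,1)$ and $m\geqslant1$. Assume that there is an $(m/\tau,\varepsilon)$-scheme of length $s$, and that $n\geqslant Cs\tau^{-2}\log(2s/\tau)$ for a universal constant $C$. Then there is an estimator such that*
$$\mathbb E[V(\hat A)]\leqslant(1+\varepsilon)m\quad\text{and}\quad\mathbb E[P(\hat A)]\geqslant1-\beta-7\tau$$
*whenever the following two conditions hold:*

- *some random set $A$ satisfies $\mathbb E[V(A)]\leqslant m$ and $\mathbb E[P(A)]\geqslant1-\beta$;*
- *the $Y_i$ are independent, with laws within $\tau$ of $P$ in total variation.*

**Proof.** Let $P_n$ be the empirical distribution. Among random subsets $F$ of the sample, solve
$$\min\ \mathbb E_F[V(F)]\quad\text{such that}\quad\mathbb E_F[P_n(F)]\geqslant1-\beta-2\tau,\tag{2}$$
and draw $F$ from the solution. If the minimum exceeds $m$, or if $V(F)>m/\tau$, return $\varnothing$. Otherwise return $\Gamma(F_0)$. The bound on the size is immediate.

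Apply Hoeffding's inequality to the function $y\mapsto\mathbb P(y\in A)$. With probability at least $1-\tau$, the intersection of $A$ with the sample is feasible in Eq. (2), and then the minimum is at most $m$. In that case, $V(F)>m/\tau$ has probability at most $\tau$. Hence $\mathbb E[P_n(\hat A)]\geqslant1-\beta-4\tau$.

Fix an index set $I$ with $|I|\leqslant s$, and let $\Gamma_I=\Gamma(\{Y_i,\ i\in I\})$. Condition on these observations. Since $s/n\leqslant\tau/2$, Hoeffding's inequality gives $P_n(\Gamma_I)\leqslant P(\Gamma_I)+2\tau$, except with probability $e^{-n\tau^2/2}$. For $C$ large enough, $(n+1)^se^{-n\tau^2/2}\leqslant\tau$. A union bound over $I$ then gives $\mathbb E[P(\hat A)]\geqslant\mathbb E[P_n(\hat A)]-3\tau$. ∎

**Link with the Choquet loss.** Eq. (2) is the fractional problem of [1], with the sample as ground set. By [1, Sections 2 and 5], it is solved by randomizing between two level sets of the minimizer of $v(f)+\frac1{2n}\sum_if(Y_i)^2$, where $v$ is the Choquet integral of $V$.

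**Conditional coverage.** Let $P$ be the law of $Y$ given $X=x$. Conditionally on the training inputs, Lemma 2 applies to any $n$ of them whose conditional laws are within $\tau$ of $P$, and bounds the size and coverage at $x$.

### 3.2 Any structuring element

**Lemma 3.** *For every $K$, there is an $(M,\varepsilon)$-scheme of length $\big(1+\frac{4d}{\varepsilon}(M^{1/d}-1)\big)^d$.*

**Proof.** Let $\delta=\varepsilon/(2d)$ and $\Gamma(F_0)=F_0+\delta K$. Take for $F_0$ a maximal subset of $F$ with pairwise distances larger than $\delta$ in the norm of $K$. Then $F\subseteq\Gamma(F_0)$, and Lemma 1 gives the bound on the size.

The translates of $\frac\delta2K$ centered on $F_0$ are disjoint. For $F_0\neq\varnothing$, the Brunn–Minkowski inequality for $F_0+\frac\delta2K$ and $(1-\frac\delta2)K$ gives
$$M^{1/d}\geqslant\tfrac\delta2|F_0|^{1/d}+1-\tfrac\delta2.\qquad∎$$

### 3.3 Cubes

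In this section, $K=[-\frac12,\frac12]^d$, and $q\geqslant2$ is an integer.

**Lemma 4.** *Let $y_1,\dots,y_t\in q^{-1}\mathbb Z^d$. Let $W=V(\{y_1,\dots,y_t\})$, and define the increments $\delta_a=V(\{y_1,\dots,y_a\})-V(\{y_1,\dots,y_{a-1}\})$. Then*
$$\sum_{a=1}^t\delta_a\log\frac1{\delta_a}\ \leqslant\ W\log W\cdot\log q .$$

**Proof.** Let $U$ be the union of the cubes $y_a+K$. Let $U_a$ be the part of $y_a+K$ outside the earlier cubes, so that $\mathrm{vol}(U_a)=\delta_a$. For a line $L$, let $\ell_a(L)$ be the length of $U_a\cap L$.

If $\delta_a>0$ and $Z$ is uniform on $U_a$, its differential entropy satisfies $h(Z)\geqslant\sum_ih(Z_i\mid Z_j,\ j\neq i)$. This inequality reads
$$\delta_a\log\frac1{\delta_a}\leqslant\sum_{i=1}^d\int_{L\parallel e_i}\ell_a(L)\log\frac1{\ell_a(L)}\,dL .$$

On a line parallel to $e_i$ that meets $U$, all lengths $\ell_a(L)$ are multiples of $1/q$. The first cube that meets the line has $\ell_a(L)=1$ and contributes nothing. The sum over $a$ of the integrands is therefore at most $(\mathrm{length}(U\cap L)-1)\log q$, and
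$$\sum_a\delta_a\log\frac1{\delta_a}\leqslant\log q\ \sum_{i=1}^d\big(W-\mathrm{vol}_{d-1}(U|e_i^\perp)\big).$$

The Loomis–Whitney inequality [14] states that $\prod_i\mathrm{vol}_{d-1}(U|e_i^\perp)\geqslant W^{d-1}$. By the inequality of arithmetic and geometric means, the last sum is at most $dW(1-W^{-1/d})\leqslant W\log W$. ∎

**Lemma 5.** *For the cube, there is an $(M,\varepsilon)$-scheme of length $2Mq^{(5/\varepsilon)\log(3M)}$, where $q=\lceil8d/\varepsilon\rceil$.*

**Proof.** Let $\eta=q^{-(5/\varepsilon)\log(3M)}$. A bar denotes rounding to the grid $q^{-1}\mathbb Z^d$, so that $y-\bar y\in K/q$. Define
$$G=\big\{u\in q^{-1}\mathbb Z^d,\ V(\bar F_0\cup\{u\})-V(\bar F_0)\leqslant\eta\big\},\qquad\Gamma(F_0)=G+K/q .$$
The set $G$ is finite because $\eta<1$.

By Lemma 1, $V(\bar F)\leqslant e^{\varepsilon/8}V(F)$. Starting from $F_0=\varnothing$, add points of $F$ as long as one of them increases $V(\bar F_0)$ by more than $\eta$. This stops with $|F_0|\leqslant2M/\eta$ and $\bar F\subseteq G$. Hence $F\subseteq\Gamma(F_0)$.

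Let $W_0=V(\bar F_0)$. We claim that $V(G)\leqslant e^{\varepsilon/4}W_0$. Otherwise, list the points of $\bar F_0$ and then the rest of $G$, and stop as soon as the size $W$ exceeds $e^{\varepsilon/4}W_0$. Then $W\leqslant e^{3/8}M+1\leqslant3M$ and $W-W_0>\varepsilon W/5$. By submodularity, all increments after $\bar F_0$ are at most $\eta$. Lemma 4 gives
$$\frac{\varepsilon W}{5}\log\frac1\eta<(W-W_0)\log\frac1\eta\leqslant W\log(3M)\log q,$$
which contradicts the definition of $\eta$.

A last use of Lemma 1 gives $V(\Gamma(F_0))\leqslant e^{\varepsilon/8}V(G)\leqslant e^{\varepsilon/2}V(F)\leqslant(1+\varepsilon)V(F)$. ∎

**Upper bounds in Proposition 1.** Apply Lemma 2 with $\beta=\alpha/2$, $\tau=\alpha/14$ and $\varepsilon=1$, so that $M=14m/\alpha$. For the cube, Lemma 5 gives $n_\alpha\leqslant d^{C_\alpha\log m}$, in fact for all $d\geqslant2$ and $m\geqslant2$. For a general $K$ and $m\leqslant e^d$, we have $d(M^{1/d}-1)\leqslant(14e/\alpha)\log M$. Lemma 3 then gives $n_\alpha\leqslant(\log m)^{C_\alpha d}$ for $m\geqslant3$.

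## 4 A reduction, and lower bounds for balls

**Lemma 6.** *Let $A$ be a non-empty compact set such that $V(\Theta)\leqslant m$ for all $\Theta\subseteq A$ with $|\Theta|\leqslant4n$. Then every $m$-valid estimator with $n$ observations has size at least $V(A)/5$ for some $m$-small $P$.*

**Proof.** By Lemma 1, a fine enough net $F=\{y_1,\dots,y_t\}\subseteq A$ satisfies $V(F)\geqslant\frac45V(A)$. Let $\xi$ be the probability measure given by
$$\xi(y_a)=\frac{V(\{y_1,\dots,y_a\})-V(\{y_1,\dots,y_{a-1}\})}{V(F)} .$$
By monotonicity and submodularity, $V(A')\geqslant V(A'\cap F)\geqslant V(F)\,\xi(A')$ for every set $A'$.

Draw $\theta_1,\dots,\theta_{4n}$ independently from $\xi$. Their empirical distribution $P$ is $m$-small. The $n$ observations and a test point are obtained from independent uniform indices in $\{1,\dots,4n\}$.

With probability at least $3/4$, the test index differs from all training indices. Given such indices, the test point has law $\xi$ and is independent of $\hat A$. Averaging over $P$, we get $\frac12\leqslant\frac14+\mathbb E[\xi(\hat A)]$. The size, averaged over $P$, is thus at least $V(F)/4$. ∎

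In the rest of this section, $K$ is the unit ball and $A=rK$, so that $V(A)=(1+r)^d$.

**Proof of Proposition 2(b).** Let $\Theta\subseteq rK$ have at most $4n$ points, and let $Q=\mathrm{conv}(\Theta\cup\{0\})$. The concave function $t\mapsto\log V(tQ)$ vanishes at $0$, where its derivative is $d\,\mathbb E[h_Q(\gamma)]/\mathbb E|\gamma|$. Since $\mathbb E|\gamma|\geqslant\sqrt{2d/\pi}$,
$$\log V(\Theta)\leqslant r\sqrt{\pi d\log(4n+1)} .$$
Choose $r$ so that the right-hand side equals $\log m$. Then $r\leqslant1$ and $V(A)\geqslant e^{dr/2}$. We conclude with Lemma 6 and $4\pi\leqslant13$. ∎

**Lower bound for the ball in Proposition 1.** Choose $r$ such that $(1+r)^d=11m$, and let $\varepsilon=(\log m)^{-1/2}$.

If $z\in K+\theta$ with $|\theta|\leqslant r$ and $|z|>1+(1-\varepsilon)r$, then $\langle z/|z|,\theta\rangle>(1-\varepsilon)r$. The direction of $z$ thus lies in a spherical cap of angle $\varphi\leqslant\pi/2$ with $\sin^2\varphi\leqslant2\varepsilon$. Such a cap has normalized measure at most $\sin^{d-1}\varphi$, as seen by substituting $\sin t=\sin\varphi\sin t'$ in $\int_0^\varphi\sin^{d-2}t\,dt$. For a finite $\Theta\subseteq A$, we obtain
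$$\frac{V(\Theta)}{11m}\leqslant\exp\Big(-\frac{\varepsilon dr}{1+r}\Big)+|\Theta|\,(2\varepsilon)^{(d-1)/2}.$$

Since $\log(11m)\leqslant2d$, we have $\frac{dr}{1+r}=d(1-(11m)^{-1/d})\geqslant\frac13\log m$. For $|\Theta|\leqslant(\log m)^{d/8}$, both terms therefore tend to zero as $m\to\infty$, uniformly in $d\geqslant\log m$. Hence $V(\Theta)\leqslant m$ for $m\geqslant m_0$. By Lemma 6, the size exceeds $2m$ for some $m$-small $P$ whenever $4n\leqslant(\log m)^{d/8}$. ∎

## 5 A lower bound for all structuring elements

We apply Lemma 6 to an ellipsoid in a subspace $H$. The function $V$ does not depend on the scalar product of $\mathbb R^d$, so we may choose one for which this ellipsoid is a ball. Volumes and projections always refer to the chosen scalar product.

### 5.1 Sizes of ellipsoids

The normalized covariogram of $K$ is
$$g(u)=\frac{\mathrm{vol}(K\cap(K+u))}{\mathrm{vol}(K)} .$$
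It is even, continuous, log-concave and compactly supported, with $g(0)=1$. For $\kappa\geqslant1$, the set $D_\kappa=\{g\geqslant e^{-\kappa}\}$ is thus the unit ball of a norm $\|\cdot\|_\kappa$. Log-concavity gives
$$g(u)\geqslant e^{-\kappa\|u\|_\kappa}\ \text{ on }D_\kappa,\qquad g(u)\leqslant e^{\kappa-\kappa\|u\|_\kappa}\ \text{ on }\mathbb R^d.\tag{3}$$
For a subspace $E$ of dimension $i$, let $p(E)=\mathrm{vol}_{d-i}(K|E^\perp)/\mathrm{vol}(K)$.

**Lemma 7.** *For $i=\dim E\geqslant1$, we have $1\leqslant p(E)\int_Eg\leqslant4^i$.*

**Proof.** Let $f(x)=\mathrm{vol}_i(K\cap(x+E))$ for $x\in K|E^\perp$. By Fubini's theorem, $\int f=\mathrm{vol}(K)$ and $\int f^2=\mathrm{vol}(K)\int_Eg$. The quantity to bound is therefore $\mathbb E[f^2]/(\mathbb E f)^2$ under the uniform distribution on $K|E^\perp$, which is at least $1$.

Let $j=d-i$; the case $j=0$ is trivial. Berwald's inequality [15] states that, for a non-negative concave function $\phi$ on a convex body of dimension $j$, the quantity $\big(\binom{j+t}{j}\mathbb E[\phi^t]\big)^{1/t}$ is non-increasing in $t>0$. We apply it to the concave function $\phi=f^{1/i}$, with $t=i$ and $t=2i$. The ratio is at most
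$$\binom{j+i}{i}^2\Big/\binom{j+2i}{2i}=\binom{2i}{i}\frac{(j+i)!^2}{j!\,(j+2i)!}\leqslant4^i.\qquad∎$$

**Zonoids.** A zonoid is a limit of Minkowski sums of segments; sums of Euclidean balls of subspaces are zonoids. Iterating the identity $\mathrm{vol}(K+[0,u])=\mathrm{vol}(K)+|u|\,\mathrm{vol}_{d-1}(K|u^\perp)$ gives
$$V\Big(\sum_l[0,u_l]\Big)=\sum_I\mathrm{vol}_{|I|}\Big(\sum_{l\in I}[0,u_l]\Big)\,p\big(\mathrm{span}(u_l)_{l\in I}\big),$$
where $I$ ranges over linearly independent subfamilies. Without the factors $p$, the terms with $|I|=i$ sum to the intrinsic volume $\mu_i$. By continuity, any zonoid $A$ in a subspace $H$ of dimension $N$ satisfies
$$\sum_{i=0}^Np_i^-\mu_i(A)\leqslant V(A)\leqslant\sum_{i=0}^Np_i^+\mu_i(A),\qquad\mu_i(A)\leqslant\frac{\mu_1(A)^i}{i!}.\tag{4}$$
Here $p_i^-$ and $p_i^+$ are the infimum and supremum of $p$ over the $i$-dimensional subspaces of $H$.

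The functional $\mu_1$ is additive under Minkowski sums. For the unit ball $B^j$ of $\mathbb R^j$, we have $\mu_1(B^j)=\sqrt{2\pi}\,\mathbb E|\gamma|\in[2\sqrt j,3\sqrt j]$, and
$$\mu_i(B^N)=\binom Ni\frac{\omega_N}{\omega_{N-i}}=\frac1{i!}\prod_{l=0}^{i-1}\mu_1(B^{N-l}).\tag{5}$$
We also use the bounds $(2/\sqrt i)^i\leqslant\omega_i\leqslant(5/\sqrt i)^i$.

The next lemma provides a ball whose size grows quickly under dilation, but slowly when it is stretched along a subspace of small dimension.

**Lemma 8.** *Let $\kappa\geqslant10$ be an integer. There are a subspace $H$ of dimension $N\geqslant c_0d/\kappa^2$, with $c_0>0$ universal, and a scalar product such that*
$$\log V(B_H+\Lambda B_E)\leqslant\kappa\Big(1+\Lambda\sqrt{\dim E/N}\Big)\quad\text{for all subspaces }E\subseteq H\text{ and all }\Lambda\geqslant0,\tag{6}$$
$$\log V(450\,e\,a^{3/2}B_H)\geqslant(a-1)\kappa\quad\text{for all integers }1\leqslant a\leqslant N/(2\kappa).\tag{7}$$

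**Proof.** *Choice of $H$.* Let $\|u\|_*=|u|\,p(\mathbb Ru)$. By Cauchy's projection formula, $\|u\|_*$ is proportional to $\int_{\partial K}|\langle u,\nu\rangle|$, where $\nu$ is the outer normal. This norm thus embeds isometrically in $L_1$.

Integrating over chords parallel to $u$ shows that $t\mapsto g(tu)$ is convex on $\mathbb R_+$, with slope $-\|u\|_*$ at $0$. It is also log-concave, so $1-\|u\|_*\leqslant g(u)\leqslant e^{-\|u\|_*}$. Hence $\|u\|_*/\kappa\leqslant\|u\|_\kappa\leqslant2\|u\|_*$. Since $L_1$ has cotype $2$, the norm $\|\cdot\|_\kappa$ has cotype-$2$ constant $O(\kappa)$.

By Figiel, Lindenstrauss and Milman [16], a $d$-dimensional normed space with cotype-$2$ constant $b$ has a subspace of dimension at least $c'd/b^2$ that is $2$-isomorphic to a Euclidean space, with $c'>0$ universal. This gives $H$ and a scalar product such that $B\subseteq D_\kappa\cap H\subseteq2B$, where $B=B_H$.

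*Projections.* Let $E\subseteq H$ have dimension $i\geqslant1$, and let $\rho_i=\min\{1,i/\kappa\}$. By Eq. (3),
$$\omega_i(\rho_i/e)^i\leqslant\int_Eg\leqslant e^\kappa\,i!\,\omega_i\,(2/\kappa)^i .$$
Lemma 7 then gives
$$p_i^-\geqslant e^{-\kappa}\Big(\frac{\kappa}{10\sqrt i}\Big)^i,\qquad p_i^+\leqslant\Big(\frac{2e\sqrt i}{\rho_i}\Big)^i .$$

*Upper bound.* Let $A\subseteq H$ be a zonoid with $\mu_1(A)\leqslant\sqrt\kappa/15$. Since $2e^2\leqslant15$, we have $p_i^+\mu_i(A)\leqslant(\rho_i^{-1}\sqrt{\kappa/i})^i$. This is at most $e^{3\kappa/(2e)}$ for all $i$, and at most $2^{-i}$ for $i>4\kappa$. By Eq. (4),
$$V(A)\leqslant2+4\kappa e^{0.56\kappa}\leqslant e^\kappa .$$
By concavity of $t\mapsto\log V(tA)$, any zonoid $A\subseteq H$ with $\mu_1(A)\leqslant t\sqrt\kappa/15$ and $t\geqslant1$ then satisfies $\log V(A)\leqslant t\kappa$.

Let $r=\sqrt{\kappa/N}/45$. The zonoid $rB+\Lambda rB_E$ meets this condition with $t=1+\Lambda\sqrt{\dim E/N}$.

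*Lower bound.* For $i\leqslant N/2$, Eq. (5) gives $\mu_i(B)\geqslant(\sqrt N/i)^i$. Keeping one term in Eq. (4), we get
$$V(\lambda rB)\geqslant e^{-\kappa}\Big(\frac{\lambda\,\kappa^{3/2}}{450\,i^{3/2}}\Big)^i .$$
Take $i=a\kappa$ and $\lambda=450\,e\,a^{3/2}$. Rescaling the scalar product so that $rB$ becomes the unit ball gives Eqs. (6) and (7). ∎

### 5.2 A change of variables

Fix a subspace $H$, and write $B=B_H$. For $z\in K+H$, let $y(z)\in H$ be the difference between $z$ and its nearest point in the slice $K\cap(z+H)$. Then $K+tB=\{z,\ |y(z)|\leqslant t\}$.

On each translate of $H$ that meets $K$, the map $y$ is the gradient of half the squared distance to a convex set. It is thus monotone and $1$-Lipschitz. Its derivative $J(z)$ along $H$ exists almost everywhere, is symmetric, and satisfies $0\preccurlyeq J(z)\preccurlyeq I$.

**Lemma 9.** *Let $\Pi$ be the orthogonal projector onto a subspace $E\subseteq H$, let $\theta\in H$ and $\Lambda>-1$, and define $T(z)=z+\Lambda\Pi(y(z)-\theta)$. For every Borel set $U\subseteq K+H$,*
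$$\int_U(1+\Lambda)^{\mathrm{tr}(\Pi J(z))}\,dz\leqslant\mathrm{vol}(T(U)).$$

**Proof.** If $T(z)=T(z')$, then $z-z'\in E$ and $|z-z'|^2=-\Lambda\langle y(z)-y(z'),z-z'\rangle$. The scalar product lies in $[0,|z-z'|^2]$, so $z=z'$. Thus $T$ is injective.

The map $T$ preserves each translate of $H$, and is Lipschitz on it. Its Jacobian is $\prod_j(1+\Lambda s_j)$, where the $s_j\in[0,1]$ are the eigenvalues of $\Pi J\Pi$. Since $1+\Lambda s\geqslant(1+\Lambda)^s$ on $[0,1]$, the result follows from the area formula on each translate and Fubini's theorem. ∎

### 5.3 Small sizes

The following lemma is the main step of the paper.

**Lemma 10.** *Assume Eq. (6). Let $Q\subseteq B$ be a polytope that contains $0$, and let $w>0$ satisfy $\mathbb E[h_Q(\gamma)]\leqslant w$. For all $\delta,\lambda>0$,*
$$\log V(\lambda Q)\leqslant\kappa+\lambda\sqrt\kappa\,\bigg(2\delta\kappa+\frac{w^2/\delta^2+4\kappa}{\log(1+\sqrt{\delta N}/w)}\bigg)^{1/2}.$$

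**Proof.** *Step 1: reduction to a first variation.* For $x\in K|H^\perp$, let $K_x=K\cap(x+H)$. The convex body $K_x+B$ of $x+H$ has outer unit normal $y(z)$ at each boundary point $z$. Define a measure $S$ on the unit sphere of $H$ by
$$\int\phi\,dS=\frac1{\mathrm{vol}(K+B)}\int_{K|H^\perp}\int_{\partial(K_x+B)}\phi(y(z))\,d\mathcal H^{N-1}(z)\,dx .$$

By the first variation of volume in each slice, $\int h_Q\,dS$ is the derivative of $t\mapsto\log V(B+tQ)$ at $0$. In the same way, the total mass of $S$ is the derivative of $t\mapsto\log V(tB)$ at $1$. By concavity, this mass is at most $\log V(B)\leqslant\kappa$. Using concavity again, and then the Cauchy–Schwarz inequality,
$$\log V(\lambda Q)\leqslant\log V(B+\lambda Q)\leqslant\kappa+\lambda\sqrt\kappa\,\Big(\int h_Q^2\,dS\Big)^{1/2}.\tag{8}$$

*Step 2: a noisy projection.* Let $\Psi$ be the nearest-point map from $H$ onto $Q$. It is Lipschitz and piecewise affine, and for almost every $o$ its derivative $\Pi(o)$ is an orthogonal projector. Let $\sigma=\delta/w$ and $\Psi_\sigma(u)=\mathbb E[\Psi(u+\sigma\gamma)]$, with $\gamma$ standard Gaussian in $H$. Gaussian integration by parts gives, for all $u\in H$,
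$$\sigma\,\mathbb E[\mathrm{tr}\,\Pi(u+\sigma\gamma)]=\mathbb E\langle\gamma,\Psi(u+\sigma\gamma)\rangle\leqslant w.\tag{9}$$

Now let $|u|=1$, let $h=h_Q(u)\in[0,1]$, and let $\theta\in Q$ satisfy $\langle u,\theta\rangle=h$. The point $\Psi(o)$ maximizes $\langle o,\cdot\rangle-\frac12|\cdot|^2$ on $Q$, and $h\theta\in Q$. Hence $\langle o,\Psi(o)\rangle\geqslant h\langle o,\theta\rangle-h^2/2$. Taking expectations at $o=u+\sigma\gamma$ and using Eq. (9), we get
$$\langle u,\Psi_\sigma(u)\rangle\geqslant\tfrac12h_Q(u)^2-\delta .$$

Let $Z$ be uniform on $K+B$ and independent of $\gamma$, and let $O=y(Z)+\sigma\gamma$. The divergence theorem for the Lipschitz field $\Psi_\sigma\circ y$, applied in each slice, gives
$$\int\langle u,\Psi_\sigma(u)\rangle\,dS(u)=\mathbb E[\mathrm{tr}(\Pi(O)J(Z))].$$
Since $S$ has mass at most $\kappa$, we obtain
$$\int h_Q^2\,dS\leqslant2\delta\kappa+2\,\mathbb E[\mathrm{tr}(\Pi(O)J(Z))].\tag{10}$$

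*Step 3: decoupling $O$ from $Z$.* Let $\Lambda=\sqrt{\delta N}/w$, and define
$$f(z,o)=\log(1+\Lambda)\,\mathrm{tr}(\Pi(o)J(z))-\kappa-\kappa\Lambda\sqrt{\mathrm{tr}\,\Pi(o)/N}.$$
Fix $o$, and let $E$ be the range of $\Pi(o)$. With $\theta=0$, the map of Lemma 9 sends $K+B$ into $K+B+\Lambda B_E$. Since $V(B)\geqslant1$, Eq. (6) gives $\mathbb E[e^{f(Z,o)}]\leqslant1$.

The Kullback–Leibler divergence of the law of $(Z,O)$ with respect to the product law of $(Z,\sigma\gamma)$ equals $\mathbb E|y(Z)|^2/(2\sigma^2)$, which is at most $w^2/(2\delta^2)$. The Donsker–Varadhan inequality thus gives $\mathbb E[f(Z,O)]\leqslant w^2/(2\delta^2)$.

By Eq. (9) and Jensen's inequality, $\Lambda\,\mathbb E\sqrt{\mathrm{tr}\,\Pi(O)/N}\leqslant1$. Therefore
$$\log(1+\Lambda)\,\mathbb E[\mathrm{tr}(\Pi(O)J(Z))]\leqslant\frac{w^2}{2\delta^2}+2\kappa .$$
We conclude by combining this with Eqs. (8) and (10). ∎

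**Proof of Proposition 2(a).** Define
$$a=3\lceil R\rceil+4,\qquad\lambda=450\,e\,a^{3/2},\qquad\delta=\frac1{7\lambda^2},\qquad c_R=\frac{\delta^3}{24}.$$
Let $\kappa=\lfloor\frac12\log m\rfloor$, so that $\kappa\geqslant10$ and $\frac13\log m\leqslant\kappa\leqslant d^{1/8}$. Lemma 8 gives a subspace $H$ of dimension $N\geqslant c_0d^{3/4}$. For $d_R$ large enough, we have
$$N\geqslant\sqrt d,\qquad2a\kappa\leqslant N,\qquad\kappa\log N\leqslant\sqrt N,\qquad\delta\log N\geqslant16 .$$
By Eq. (7), the set $A=\lambda B$ satisfies $V(A)\geqslant m^{R+1}\geqslant5m^R$.

Let $\Theta\subseteq A$ have at most $4n$ points. Let $Q=\mathrm{conv}(\lambda^{-1}\Theta\cup\{0\})$ and $w^2=\delta^3\kappa\log N$. Then $w^2\geqslant4c_R\log m\log d\geqslant2\log(4n+1)$ for $d_R$ large enough, so $\mathbb E[h_Q(\gamma)]\leqslant w$. Moreover, $\sqrt{\delta N}/w\geqslant N^{1/4}$. Lemma 10 gives
$$\log V(\Theta)\leqslant\kappa+\lambda\kappa\Big(2\delta+4\delta+\frac{16}{\log N}\Big)^{1/2}\leqslant2\kappa\leqslant\log m .$$
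We conclude with Lemma 6. ∎

### 5.4 Large sizes

When $d^{1/8}\leqslant\log m\leqslant d$, the quantities $\log d$ and $\log\log m$ are comparable. It is then enough to work in a subspace of dimension of order $\log m$.

**Lemma 11.** *There are universal constants $c_1>0$ and $m_1$ with the following property. Let $m_1\leqslant m\leqslant e^d$ and $N=\lfloor c_1\log m\rfloor$. For every $K$, there is a compact set $A$ with $V(A)=11m$, all of whose subsets with at most $N^{N/32}$ points have size at most $m$.*

**Proof.** *Choice of the ellipsoid.* We use Milman's theorem [17]: for every symmetric convex body in $\mathbb R^N$, some centered ellipsoid of the same volume is covered by $C_0^N$ translates of the body, where $C_0\geqslant1$ is universal. Let $C_1=5eC_0$ and $c_1=1/\log(2C_1^5)$, so that $N\leqslant d$. Take any subspace $H$ of dimension $N$. Choose the scalar product so that $B=B_H$ is such an ellipsoid for $D_N\cap H$.

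Among parallel sections of a symmetric convex body, the central one has the largest volume. For $E\subseteq H$ of dimension $i$, the covering therefore gives $\mathrm{vol}_i(D_N\cap E)\geqslant C_0^{-N}\omega_i$. By Lemma 7, $p_i^+\leqslant4^i(eC_0)^N/\omega_i$. Using Eqs. (4) and (5), and $\omega_N\leqslant\omega_i\omega_{N-i}$, we get
$$V(B)\leqslant(eC_0)^N\sum_i\binom Ni4^i=C_1^N .$$
On the other hand, Eq. (3) gives $\int_Hg\leqslant e^NN!\,N^{-N}\omega_N\leqslant e^N\omega_N$. Hence $V(tB)\geqslant t^N\omega_N\,p(H)\geqslant(t/C_1)^N$.

The function $\varphi(s)=\log V(e^sB)$ is convex with slope at most $N$, because $V(tB)$ is a polynomial of degree $N$ with non-negative coefficients. For $s_0=4\log C_1$, the two bounds above give $\varphi(s_0)-\varphi(0)\geqslant Ns_0/2$. The slope of $\varphi$ is thus at least $N/2$ on $[s_0,\infty)$.

Choose $r$ such that $V(rB)=11m$, and let $A=rB$. Since $V(2C_1^4B)\leqslant(2C_1^5)^N\leqslant m$, we have $r/2\geqslant e^{s_0}$. Consequently,
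$$V(trB)\leqslant t^{N/2}V(A)\ \text{ for }t\in[\tfrac12,1],\qquad V(2rB)\leqslant2^NV(A).\tag{11}$$

*Subsets with few points.* Let $\Theta\subseteq A$ be finite, and let $\varepsilon=N^{-1/2}$, which is at most $1/2$ for $m_1$ large enough. We cover $K+\Theta$ by three kinds of subsets.

- The points with $|y(z)|\leqslant(1-\varepsilon)r$ belong to $K+(1-\varepsilon)rB$.
- The points with $\mathrm{tr}\,J(z)\leqslant N/4$ have volume at most $2^{N/4}\,\mathrm{vol}(K+\frac r2B)$. This is Lemma 9 with $E=H$, $\theta=0$ and $\Lambda=-1/2$.
- For $\theta\in\Theta$, consider the remaining points $z$ of $K+\theta$. Since $z-\theta$ lies in the slice $K\cap(z+H)$, optimality of the nearest point gives $\langle y(z),\theta\rangle\geqslant|y(z)|^2$. Hence $|y(z)-\theta|^2\leqslant r^2-|y(z)|^2\leqslant2\varepsilon r^2$. With $E=H$ and $\Lambda=(2\varepsilon)^{-1/2}$, the map of Lemma 9 sends these points into $K+2rB$. Their volume is thus at most $(2\varepsilon)^{N/8}\,\mathrm{vol}(K+2rB)$.

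Summing these bounds and using Eq. (11), we get, for $|\Theta|\leqslant N^{N/32}$,
$$\frac{V(\Theta)}{V(A)}\leqslant e^{-\sqrt N/2}+2^{-N/4}+\big(2^{9/8}N^{-1/32}\big)^N .$$
This is at most $1/11$ for $m_1$ large enough. ∎

**End of the proof of Proposition 1.** Only the lower bound for a general $K$ remains. Any estimator in the definition of $n_\alpha(K,m)$ is $m$-valid. Since $d\geqslant\log m_0$, we can choose $m_0$ so that $d\geqslant d_2$.

If $\log m\leqslant d^{1/8}$, Proposition 2(a) with $R=2$ rules out size $2m$ for $n\leqslant d^{\,c_2\log m}$. If $\log m>d^{1/8}$, Lemmas 6 and 11 rule it out for $4n\leqslant N^{N/32}$. In this second case, for $m_0$ large enough, $N\geqslant\frac{c_1}2\log m$ and $\log N\geqslant\frac1{16}\log d$. In both cases, $n_\alpha(K,m)\geqslant d^{\,c\log m}$ for a universal $c>0$. ∎

## 6 Conclusion

We determined how far the population guarantee of [1] carries over to finite samples for morphological sizes, when the size budget $m$ lies between a constant and $e^d$. For balls and for cubes, enlarged level sets of the empirical Choquet minimizer are optimal among all estimators, up to constants in the exponents. Replacing the ball by a cube reduces the number of observations from $(\log m)^{\Theta(d)}$ to $d^{\Theta(\log m)}$, and no symmetric convex body does better at this level of precision.

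Several questions remain open. (a) The constants in the exponents are not sharp, and we do not know whether the factor $1/\varepsilon$ in the exponent of Lemma 5 is needed. (b) Our estimators use exact values of $V$, and versions based on stochastic gradients remain to be analyzed. (c) Non-uniform reference measures, such as the Gaussian ones also considered in [1], may have different extremal shapes.
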